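# A Short Proof that CTL Is a Proper Subclass of Possibilistic CTL over Finite Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Li and Ma [6] showed that, over finite possibilistic Kripke structures, computation tree logic (CTL) is strictly less expressive than qualitative possibilistic CTL (PoCTL). This paper gives a shorter proof that uses only the definitions. First, CTL is translated directly into PoCTL. Next, one two-state structure with a parameter separates four PoCTL formulae from CTL at once. As in the original proof, "always" is admitted as a path operator, and the inclusion is shown to fail without it. Finally, the model-checking theorem of [6] is proved by graph search instead of fuzzy matrix algebra. With unit-cost comparisons and label look-ups, this removes a factor equal to the number of states from its time bound.

*Keywords:* Computation tree logic; possibility measure; expressiveness; model checking.

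## 1. Introduction

Model checking decides whether a model of a system meets a specification written in a temporal logic such as CTL [1, 2]. When knowledge of the system is incomplete, its transitions can be graded by degrees of possibility. Li and Li [5] developed this approach for linear-time properties, and Xue, Lei and Li [10] introduced the branching-time logic PoCTL.

The main theorem of Li, Li and Ma [6, Theorems 3.4 and 3.5] says that CTL is a proper subclass of qualitative PoCTL over finite structures. They prove the inclusion by identifying $\exists$ with $Po_{>0}$ and quoting the existential normal form theorem for CTL. They prove strictness by computing possibilities in two structures with the same underlying graph. Their second result [6, Theorem 4.1] is that a formula $\Phi$ can be checked on a structure $M$ with $N$ states in time $O(size(M)\cdot N\cdot|\Phi|)$.

I know of no other proof of the main theorem. The original is already short, and I keep its two underlying ideas, so the gain here is one of economy. There are three simplifications.

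- The passage through a normal form is replaced by a two-sentence check of one standard identity on paths [1].
- Strictness is read off a $2\times2$ matrix, the smallest size possible. The same argument proves Theorems 3.6–3.8 of [6], whose proofs are omitted there.
- Model checking needs no cylinder sets, max-min products or fuzzy transitive closures, and the factor $N$ disappears.

The last item combines known tools. Reductions of many-valued to classical model checking appear in Konikowska and Penczek [3], and Liang and Li [8] use cut sets for generalized PoCTL. The threshold lemma used here is in Li [4, Lemma 1], with a precursor in [6, Proposition 3.3]. The graph searches are the classical ones for CTL [1, 2]. Everything needed is proved below.

Section 2 fixes the definitions. Sections 3.1 and 3.2 contain the whole proof of the main theorem, and Section 3.3 settles a point of syntax. Section 4 treats model checking, Section 5 gives an example, and Section 6 concludes.

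## 2. Preliminaries

**Definition 2.1** ([5]). A *finite possibilistic Kripke structure* $M=(S,P,I,AP,L)$ consists of a finite nonempty state set $S$, a finite set $AP$ of atomic propositions, a labeling $L:S\to2^{AP}$, and maps $P:S\times S\to[0,1]$ and $I:S\to[0,1]$. It is required that $\max_t P(s,t)=1$ for every $s$, and that $\max_s I(s)=1$.

The transition system $TS(M)$ has the same states and labels, an edge $s\to t$ whenever $P(s,t)>0$, and initial states those with $I(s)>0$. Let $Paths(s)$ be the set of its infinite paths $\pi=\pi[0]\pi[1]\cdots$ with $\pi[0]=s$.

**Definition 2.2** (Syntax). PoCTL state and path formulae are given by

$$\Phi::=true\mid a\mid\Phi_1\wedge\Phi_2\mid\neg\Phi\mid Po_J(\varphi),$$

$$\varphi::=\bigcirc\Phi\mid\Phi_1\sqcup\Phi_2\mid\Phi_1\sqcup^{\le n}\Phi_2\mid\square\Phi,$$

where $a\in AP$, $n\in\mathbb N$, and $J\subseteq[0,1]$ is an interval with rational endpoints. *Qualitative PoCTL* omits $\sqcup^{\le n}$ and allows only $Po_{>0}$ and $Po_{=1}$. *CTL* has $\exists\varphi$ and $\forall\varphi$ in place of $Po_J(\varphi)$, and path operators $\bigcirc$ and $\sqcup$. In each logic, $\lozenge\Phi$ abbreviates $true\sqcup\Phi$.

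**Definition 2.3** (Semantics). An atom $a$ holds at $s$ iff $a\in L(s)$, and the Boolean connectives are classical. A path $\pi$ satisfies

- $\bigcirc\Phi$ iff $\pi[1]\models\Phi$;
- $\square\Phi$ iff $\pi[i]\models\Phi$ for all $i$;
- $\Phi\sqcup\Psi$ iff, for some $k$, $\pi[k]\models\Psi$ and $\pi[i]\models\Phi$ for all $i<k$;
- $\Phi\sqcup^{\le n}\Psi$ iff there is such a $k$ with $k\le n$.

A state $s$ satisfies $\exists\varphi$ (respectively $\forall\varphi$) iff some (respectively every) path in $Paths(s)$ satisfies $\varphi$. It satisfies $Po_J(\varphi)$ iff $J$ contains the number

$$Po(s\models\varphi)=\sup_{\pi\in Paths(s),\ \pi\models\varphi}\ \ \inf_{i\ge0}P(\pi[i],\pi[i+1]),\tag{1}$$

where $\sup\emptyset=0$. The infimum in (1) is called the *possibility of $\pi$*.

**Definition 2.4** ([6]). A PoCTL formula $\Phi$ and a CTL formula $\Psi$ are *equivalent* if, for every finite $M$, the states satisfying $\Phi$ in $M$ are those satisfying $\Psi$ in $TS(M)$.

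*Remark 1.* The grammars displayed in [6] do not list $\square$. However, that paper defines its semantics and uses it to translate CTL, and the later grammar in [4] lists it. Section 3.3 shows that it is indispensable.

## 3. The expressiveness of PoCTL

All structures from now on are finite.

### 3.1. Every CTL formula has a PoCTL equivalent

**Theorem 3.1.** *Over finite structures, every CTL formula is equivalent to a qualitative PoCTL formula.*

*Proof.* The possibility of a path is the least of finitely many positive numbers. So $Po_{>0}(\varphi)$ says exactly that some path satisfies $\varphi$.

A path violates $\Phi\sqcup\Psi$ iff it satisfies $\square\neg\Psi$ or $\neg\Psi\sqcup(\neg\Phi\wedge\neg\Psi)$. Indeed, if $\Psi$ never holds on the path, both sides are true. If $\Psi$ first holds at position $k$, both sides say that $\Phi$ fails at some position before $k$.

Hence each of the replacements

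$$\begin{aligned}
\exists\varphi&\ \mapsto\ Po_{>0}(\varphi),\\
\forall\bigcirc\Phi&\ \mapsto\ \neg Po_{>0}(\bigcirc\neg\Phi),\\
\forall(\Phi\sqcup\Psi)&\ \mapsto\ \neg Po_{>0}(\square\neg\Psi)\wedge\neg Po_{>0}\big(\neg\Psi\sqcup(\neg\Phi\wedge\neg\Psi)\big)
\end{aligned}$$

preserves the set of satisfying states. Applying them from the innermost quantifiers outwards gives the required formula. ∎

### 3.2. The inclusion is proper

**Theorem 3.2.** *None of $Po_{=1}(\lozenge a)$, $Po_{=1}(\bigcirc a)$, $Po_{=1}(\square a)$ and, for an atom $b\ne a$, $Po_{=1}(b\sqcup a)$ is equivalent to a CTL formula.*

*Proof.* For $0<x\le1$, let $M_x$ have states $s,t$, in this order, with

$$P=\begin{pmatrix}1&x\\1&x\end{pmatrix},\qquad I=(1,0),\qquad L(s)=AP\setminus\{a\},\qquad L(t)=\{a\}.$$

Every path that makes a step into $t$ has possibility $x$. A path from $s$ satisfying $\lozenge a$, $\bigcirc a$ or $b\sqcup a$ makes such a step, and so does a path from $t$ satisfying $\square a$. Such paths exist, namely $st^\omega$ and $t^\omega$. Thus

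$$Po(s\models\lozenge a)=Po(s\models\bigcirc a)=Po(s\models b\sqcup a)=Po(t\models\square a)=x.$$

So each of the four formulae distinguishes $M_1$ from $M_{1/2}$. No CTL formula does, because $TS(M_1)=TS(M_{1/2})$. ∎

Theorems 3.1 and 3.2 together are the main theorem: **over finite structures, CTL is a proper subclass of qualitative PoCTL, and hence of PoCTL.** No smaller example exists, since a one-state structure must have $P=(1)$.

### 3.3. The operator "always" cannot be omitted

The next proposition only justifies Remark 1 and is not used elsewhere. It adapts the classical fact that $\exists\bigcirc$ and $\exists\sqcup$ do not generate all of CTL (see [9]).

**Proposition 3.1.** *No PoCTL formula without $\square$ is equivalent to the CTL formula $\forall\lozenge\neg a$.*

*Proof.* For $m\ge1$, let $K_m$ have states $0,\dots,m$ and any initial distribution. Its transitions, all of possibility 1, are $i\to i-1$ for $i\ge1$ and loops at $0$ and $m$. State $0$ has label $\emptyset$, and the others have label $\{a\}$. Then $Po(i\models\varphi)$ is 1 if some path from $i$ satisfies $\varphi$, and 0 otherwise.

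*Claim.* For every $\square$-free $\Phi$ there is $d\ge1$ such that, in every $K_m$ with $m\ge d$, the truth value of $\Phi$ is constant on $T=\{d,\dots,m\}$.

The claim suffices, because in $K_{d+1}$ the formula $\forall\lozenge\neg a$ holds at $d$ and fails at $d+1$.

We prove it by induction on $\Phi$. For atoms and $true$, take $d=1$. For Boolean combinations, take the largest $d$ of the operands. Now let $\Phi=Po_J(\varphi)$, and let $d$ work for the operands of $\varphi$.

Suppose $\varphi$ is $\Phi_1\sqcup^{\le n}\Phi_2$, or is $\bigcirc\Phi_1$, in which case put $n=1$. All paths from states $i\ge d+n$ stay in $T$ at positions $0,\dots,n$. They therefore agree on $\varphi$, and $d+n$ works for $\Phi$.

Suppose $\varphi=\Phi_1\sqcup\Phi_2$. If $\Phi_2$ holds on $T$, every path from $T$ satisfies $\varphi$. If neither operand holds on $T$, none does. Otherwise $\Phi_1\wedge\neg\Phi_2$ holds on $T$. A satisfying path from $i\in T$ must then leave $T$ through $d$, and its suffix from $d$ satisfies $\varphi$. Conversely, descending from $i$ to $d$ and following a satisfying path from $d$ gives one from $i$. In all three cases $d$ works for $\Phi$. ∎

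## 4. PoCTL model checking

Let $M$ be given by weighted successor lists, and let $size(M)$ be the number of states plus the number of edges of $TS(M)$. Write $|\Phi|$ for the number of subformulae of $\Phi$, and $Sat(\Phi)$ for the set of states satisfying it.

For $U\subseteq(0,1]$, let $G_U$ be the graph on $S$ whose edges are the pairs $(s,t)$ with $P(s,t)\in U$. State subformulae are always evaluated in $M$.

**Lemma 4.1** (cf. [4, Lemma 1]). *Let $U\subseteq(0,1]$ be upward closed. Then $Po(s\models\varphi)\in U$ iff some infinite path of $G_U$ from $s$ satisfies $\varphi$.*

*Proof.* If no path from $s$ satisfies $\varphi$, both sides are false. Otherwise (1) is a maximum of minima, since $P$ has finitely many values. A maximum lies in $U$ iff some term does, and a minimum lies in $U$ iff every term does. ∎

**Theorem 4.1.** *For a finite structure $M$ and a PoCTL formula $\Phi$, the set $Sat(\Phi)$ can be computed in time $O(size(M)\cdot|\Phi|)$, where comparisons of numbers and label look-ups have unit cost.*

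*Proof.* Process the subformulae bottom-up. Atoms and Boolean connectives take time $O(|S|)$ each, so it suffices to treat $Po_J(\varphi)$ in time $O(size(M))$.

Write $J=U_1\setminus U_2$, where each $U_i$ has the form $[p,1]$ or $(p,1]$. It is enough to compute $X=\{s\mid Po(s\models\varphi)\in U\}$ for a set $U$ of this form. The cases $U=\emptyset$ and $U=[0,1]$ are trivial.

In the remaining cases, build $G_U$ by one scan of the edges and apply Lemma 4.1. Every state has an outgoing edge of possibility $1\in U$, so every finite path of $G_U$ extends to an infinite one. Hence $X$ is found in $G_U$ as follows.

1. For $\bigcirc\Phi_1$, take the predecessors of $Sat(\Phi_1)$.
2. For $\Phi_1\sqcup\Phi_2$, search backwards from $Sat(\Phi_2)$, breadth first, entering only states of $Sat(\Phi_1)$. Take all states reached. For $\Phi_1\sqcup^{\le n}\Phi_2$, take those of depth at most $n$.
3. For $\square\Phi_1$, start with $Sat(\Phi_1)$ and repeatedly delete a state that has no remaining successor. No state on an infinite path inside $Sat(\Phi_1)$ is ever deleted, and every survivor has a surviving successor. So the survivors form $X$.

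In case 3, keep for each state the number of its remaining successors, and update the predecessors of each deleted state. Then every case handles each state and edge a bounded number of times. ∎

*Remark 2.* The matrix method of [6] also returns the numbers $Po(s\models\varphi)$. The decision problem does not require them, and the procedure above does not compute them.

## 5. An illustrative example

Consider the treatment model of [6, Section 5]. Its states are $p,f,e$ (poor, fair, excellent), each labeled by its own name, and

$$P=\begin{pmatrix}0.2&1&1\\0.2&0.5&1\\0.5&1&0.5\end{pmatrix}.$$

(1) The graph $G_{\{1\}}$ contains the edge $p\to e$. The backward search from $e$ reaches $p$ at depth 1, so $p\models Po_{=1}(p\sqcup^{\le7}e)$.

(2) To check $Po_{=0.5}(\square\neg e)$, write $\{0.5\}=[0.5,1]\setminus(0.5,1]$ and start from $\{p,f\}$. In $G_{[0.5,1]}$, the edges $p\to f$ and $f\to f$ prevent any deletion. In $G_{(0.5,1]}$ the loop at $f$ is absent, so $f$ and then $p$ are deleted. The formula therefore holds exactly at $p$ and $f$.

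Both answers agree with the values obtained for $p$ in [6].

## 6. Conclusion

Over finite structures, and with "always" in the syntax, qualitative PoCTL contains CTL because every path has positive possibility. The inclusion is proper because $Po_{=1}$ detects a change of weights that leaves the graph fixed, and two states suffice to show this. Each nontrivial possibility threshold is an existential quantifier over a subgraph, so in the unit-cost model PoCTL can be checked within the usual time bound for CTL.

## References

Statement numbers for [4] and [6] refer to the arXiv versions. Items [8] and [9] are cited from memory and for attribution only.

[1] C. Baier, J.-P. Katoen, *Principles of Model Checking*, MIT Press, 2008.

[2] E. Clarke, E. Emerson, A. Sistla, *Automatic verification of finite-state concurrent systems using temporal logic specifications*, ACM Transactions on Programming Languages and Systems 8(2) (1986) 244–263.

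[3] B. Konikowska, W. Penczek, *Reducing model checking from multi-valued CTL\* to CTL\**, CONCUR 2002, Lecture Notes in Computer Science 2421.

[4] Y. Li, *Possibilistic computation tree logic over finitely-valued Kripke structures: decidability and complete axiomatization*, arXiv:2510.23075.

[5] Y. Li, L. Li, *Model checking of linear-time properties based on possibility measure*, IEEE Transactions on Fuzzy Systems 21(5) (2013) 842–854.

[6] Y. Li, Y. Li, Z. Ma, *Computation tree logic model checking based on possibility measures*, arXiv:1401.4658.

[7] Y. Li, Z. Ma, *Quantitative computation tree logic model checking based on generalized possibility measures*, arXiv:1409.6466. (Introduces the generalized PoCTL studied in [8].)

[8] C. Liang, Y. Li, *The model checking problem of computation tree logic based on generalized possibility measures* (in Chinese), Acta Electronica Sinica 45 (2017).

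[9] A. Martin, *Adequate sets of temporal connectives in CTL*, Electronic Notes in Theoretical Computer Science 52(1) (2002).

[10] Y. Xue, H. Lei, Y. Li, *Computation tree logic based on possibility measure* (in Chinese), Computer Engineering and Science 33(9) (2011) 70–75.
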